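\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Stability of Saddle Points of Generalised Extra Gradient Methods: Exact Conditions on the Hessian and the Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which Hessians and step-sizes a local saddle point of a min-max problem must be asymptotically stable under the generalised extra-gradient (GEG) method. The kernel of the Hessian at a saddle point splits between the two players. If only one player has a kernel, of any dimension, then every saddle point that is an isolated critical point is asymptotically stable on an explicit step-size region, and this region cannot be enlarged. For analytic objectives, stability and local convergence also hold without isolation. If both players have a kernel, the saddle point is unstable throughout the region for almost every admissible third derivative. No convexity, concavity or timescale separation is assumed.
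\end{abstract}

\section{Introduction}
Zero-sum games, Lagrangian methods and robust learning all lead to problems of the form
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\;\max_{y\in\R^m}\;f(x,y).
\end{equation}
A basic requirement on an algorithm for \eqref{eq:minmax} is that it converges to a local saddle point when started near one. Gradient descent ascent (GDA) fails this test already for $f(x,y)=xy$, where the extra-gradient method of Korpelevich \cite{korp} succeeds. Farzin, Pun, Braun and Shames \cite{farzin} unified that method and its variants in \cite{chae,diak} as
\begin{equation}\tag{GEG}\label{geg}
\begin{aligned}
\hat x_k&=x_k-h_{1x}\nabla_xf(x_k,y_k), & x_{k+1}&=x_k-h_{2x}\nabla_xf(\hat x_k,\hat y_k),\\
\hat y_k&=y_k+h_{1y}\nabla_yf(x_k,y_k), & y_{k+1}&=y_k+h_{2y}\nabla_yf(\hat x_k,\hat y_k),
\end{aligned}
\end{equation}
and analysed the step-sizes
\begin{equation}\label{eq:family}
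h_{1x}=\eta/\tau,\quad h_{1y}=\eta,\quad h_{2x}=\gamma h_{1x},\quad h_{2y}=\gamma h_{1y},\qquad \eta,\tau,\gamma>0.
\end{equation}
Their main result \cite[Thm.~4]{farzin} concerns $C^3$ functions with $L$-Lipschitz gradient whose Hessian is invertible at saddle points. It states that all saddle points are asymptotically stable if $\eta L<\min\{1,\tau\}$ and $\gamma\le1$.

Closely related spectral analyses appear in \cite{zpy,wang}, in \cite{zy} for bilinear games, and in \cite{chae} for local minimax points. A singular Hessian gives the linearised iteration the eigenvalue $1$, and then the spectrum alone cannot establish stability. The results known to us for this case use additional structure. Examples are a manifold of equilibria tangent to the kernel \cite{nk}, \cite[App.~I]{azizian}, a Minty or weak Minty inequality \cite{chae,diak}, and, for GDA, strong concavity together with timescale separation \cite{chen}. The recent work \cite{grid} obtains attraction to degenerate isolated solutions with a different algorithm, which uses a growing grid search.

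In this paper we leave the algorithm unchanged and replace both the invertibility hypothesis and the step-size hypothesis of \cite[Thm.~4]{farzin} by necessary and sufficient conditions. At a saddle point the kernel of the Hessian is a product $K_x\times K_y\subset\R^n\times\R^m$. We call the Hessian \emph{one-sided} if at least one factor is trivial, and \emph{two-sided} otherwise. With a one-sided Hessian of norm at most $L$, a saddle point that is an isolated critical point is asymptotically stable whenever
\begin{equation}\label{eq:region}
\eta L<\min\{1,\tau\},\qquad \gamma<\frac{2\tau}{\tau+\eta^2L^2}.
\end{equation}
The bound on $\gamma$ always lies in $(1,2)$. None of these conditions can be weakened. A non-isolated critical point is never asymptotically stable, every parameter choice outside \eqref{eq:region} fails on a nondegenerate quadratic, and every two-sided Hessian occurs at a strict saddle point that is unstable for all step-sizes. In the two-sided case, instability is in fact generic. Table~\ref{tab} summarises the comparison.

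\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
\toprule
 & \cite[Thm.~4]{farzin} & This paper\\
\midrule
Objective & $C^3$, $\nabla f$ $L$-Lipschitz & $C^2$, $\|\nabla^2f\|\le L$ at the saddle point\\
Hessian & invertible & one-sided (exact, Theorem~\ref{th:exact})\\
Step-sizes & $\eta L<\min\{1,\tau\}$, $\gamma\le1$ & \eqref{eq:region} (exact, Theorem~\ref{th:region})\\
Non-isolated, one-sided & not covered & stable if $f$ is analytic (Theorem~\ref{th:one})\\
Two-sided & not covered & generically unstable if $f$ is $C^4$ (Theorem~\ref{th:two})\\
\bottomrule
\end{tabular}
\caption{Stability of saddle points under GEG.}\label{tab}
\end{table}

\textit{Outline:} Section~\ref{sec:pre} sets up the dynamical system and the definitions. Section~\ref{sec:main} proves the auxiliary results and then the main theorems. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

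\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\jmath$ for the imaginary unit. The operator on the zero space has spectral radius $0$. The symbols $c_1,c_2,\dots$ denote positive constants.

\section{Preliminaries \& Problem Formulation}\label{sec:pre}
Throughout, $f$ is at least $C^2$. The four step-sizes are arbitrary positive numbers unless \eqref{eq:family} is imposed. With $z=(x,y)$, $\Sigma=\diag(I,-I)$, $F=\Sigma\nabla f$ and $D_i=\diag(h_{ix}I,h_{iy}I)$, the iteration \eqref{geg} reads
\begin{equation}\label{eq:w}
z_{k+1}=w(z_k),\qquad w(z)=z-D_2F\big(z-D_1F(z)\big).
\end{equation}
Every critical point of $f$ is an equilibrium of \eqref{eq:w}.

\begin{definition}
An equilibrium $z^*$ is \emph{stable} if, for each neighbourhood $U$ of $z^*$, all orbits starting close enough to $z^*$ remain in $U$. Otherwise it is \emph{unstable}. It is \emph{asymptotically stable} if it is stable and all orbits starting close enough converge to it.
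\end{definition}

We use two standard tests; see, e.g., \cite{kellett,hespanha}. Let $V$ be continuous, zero at $z^*$ and positive on a punctured neighbourhood. If $V\circ w\le V$ there, then $z^*$ is stable, and if the inequality is strict, then $z^*$ is asymptotically stable. If $w$ is $C^2$ and its Jacobian at $z^*$ has spectral radius greater than $1$, then $z^*$ is unstable.

\begin{definition}
A point $z^*=(x^*,y^*)$ is a (local) \emph{saddle point} if $f(x^*,y)\le f(z^*)\le f(x,y^*)$ for all $(x,y)$ near $z^*$. It is \emph{strict} if these inequalities are strict for $y\ne y^*$ and $x\ne x^*$, respectively. It is \emph{isolated} if it has a neighbourhood containing no other critical point of $f$.
\end{definition}

A saddle point is critical, and its Hessian has the form
\begin{equation}\label{eq:S}
S=\nabla^2f(z^*)=\begin{bmatrix}A&C\\C^\top&-B\end{bmatrix},\qquad A\succeq0,\quad B\succeq0.
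\end{equation}
We call any symmetric matrix of this form a \emph{saddle matrix}. The Jacobians of $F$ and $w$ at $z^*$ are
\[
M=\Sigma S\qquad\text{and}\qquad J=I-RM,\quad\text{where } R=D_2(I-MD_1).
\]

\begin{definition}
For a saddle matrix $S$ let
\[
K_x=\ker A\cap\ker C^\top,\qquad K_y=\ker B\cap\ker C,\qquad K=K_x\times K_y.
\]
The matrix $S$ is \emph{one-sided} if $K_x=\{0\}$ or $K_y=\{0\}$, and \emph{two-sided} otherwise. The orthogonal projections onto $K$ and $K^\perp$ are denoted by $\Pi_0$ and $\Pi_1$.
\end{definition}

Lemma~\ref{lem:ker} below shows that $K=\ker S$. Hence $S$ is one-sided if $\dim\ker S\le1$, if $A$ or $B$ is definite, or if $C$ has full rank. The last case includes Lagrangians of problems whose constraint gradients are linearly independent.

For non-isolated saddle points we use the {\L}ojasiewicz inequality
\begin{equation}\label{eq:loj}
|f(z)-f(z^*)|^\theta\le c_1\|\nabla f(z)\|\quad\text{near }z^*,\qquad\theta\in[\tfrac12,1).
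\end{equation}
It holds for some $\theta$ and $c_1$ whenever $f$ is real analytic near $z^*$ \cite{loj}.

In the two-sided case third derivatives matter. Let $f$ be $C^4$, let $f_3$ be the cubic term of its Taylor expansion at a saddle point $z^*$, and call the restriction $\psi=f_3|_K$ the \emph{kernel cubic}. For $x\in K_x$ and small $t$ of either sign,
\[
0\le f(x^*+tx,y^*)-f(z^*)=t^3\psi(x,0)+O(t^4).
\]
So $\psi(x,0)=0$, and likewise $\psi(0,y)=0$. Thus $\psi$ lies in the vector space $\mathcal W$ of forms
\[
\psi(x,y)=\langle y,q(x)\rangle+\langle x,p(y)\rangle,
\]
where $q:K_x\to K_y$ and $p:K_y\to K_x$ are homogeneous quadratic maps. There is no further restriction: for any $\psi\in\mathcal W$, the origin is a strict saddle point of $\frac12z^\top Sz+\psi(\Pi_0z)+\|x\|^4-\|y\|^4$. Gradients of $\psi$ are always taken within $K$.

\begin{definition}
Let $S$ be two-sided. A form $\psi\in\mathcal W$ is \emph{regular} if
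\begin{itemize}
\item[(R1)] $\nabla\psi(x,y)\ne0$ whenever $x\ne0$ and $y\ne0$;
\item[(R2)] the derivative of $q$ is surjective at every nonzero root of $q$, and the same holds for $p$.
\end{itemize}
\end{definition}

We also need the parameter continuation theorem of Morgan and Sommese.

\begin{proposition}[{\cite{morgan}, \cite[Thm.~1.1]{borovik}}]\label{prop:ms}
Let $\Psi:\mathbb C^d\times\mathbb C^l\to\mathbb C^d$ be polynomial. The number of zeros of $\Psi(\cdot,u)$ with invertible Jacobian is finite, and it is the same for all $u$ outside a proper algebraic subset of $\mathbb C^l$.
\end{proposition}

\section{Analysis of GEG at Possibly Degenerate Saddle Points}\label{sec:main}
In this section $z^*$ is a saddle point with Hessian \eqref{eq:S}. In the lemmas and in all proofs we translate so that $z^*=0$ and $f(0)=0$.

\subsection{Auxiliary results}
The first two lemmas concern the linearisation, the next two construct a Lyapunov function, and the last two construct escaping orbits. The description of the kernel in the first lemma is standard for saddle point matrices; cf.\ \cite{benzi}.

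\begin{lemma}\label{lem:ker}
We have $\ker S=\ker M=\ker M^\top=K$. Both $K$ and $K^\perp$ are invariant under $\Sigma$, $D_1$, $D_2$ and $M$, and $M$ is invertible on $K^\perp$.
\end{lemma}
\begin{proof}
If $Mz=0$ or $M^\top z=0$, then $0=z^\top Mz=x^\top Ax+y^\top By$. Hence $Ax=0$ and $By=0$, and the original equation gives $Cy=0$ and $C^\top x=0$. The converse inclusions are immediate. The range of $M$ is therefore $K^\perp$. The matrices $\Sigma$, $D_1$, $D_2$ are symmetric and preserve the product $K_x\times K_y$, so they also preserve its orthogonal complement.
\end{proof}

Consequently $J$ is the identity on $K$ and restricts to an operator $J_\perp$ on $K^\perp$.

\begin{lemma}\label{lem:spec}
For the step-sizes \eqref{eq:family}, we have $\rho(J_\perp)<1$ provided that
\begin{equation}\label{eq:block}
\eta\|A\|<\tau,\qquad\eta\|B\|<1,\qquad\gamma\big(1+\eta^2\|C\|^2/\tau\big)<2.
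\end{equation}
In particular, this is the case if $\|S\|\le L$ and \eqref{eq:region} holds.
\end{lemma}
\begin{proof}
Here $J=I-\gamma D_1M(I-D_1M)$. So each eigenvalue of $J_\perp$ equals $1-\gamma\kappa(1-\kappa)$ for a nonzero eigenvalue $\kappa=s+\jmath t$ of $D_1M$. The similar matrix $D_1^{1/2}MD_1^{1/2}$ has symmetric part $\diag(\eta A/\tau,\eta B)$, and its skew part has norm $\eta\|C\|/\sqrt\tau$. The Rayleigh quotient of an eigenvector gives Bendixson's bounds $0\le s<1$ and $t^2\le\eta^2\|C\|^2/\tau$. Therefore
\[
\Re\frac1{\kappa(1-\kappa)}=\Re\frac1\kappa+\Re\frac1{1-\kappa}
=\frac{s}{s^2+t^2}+\frac{1-s}{(1-s)^2+t^2}\ge\frac1{1+t^2}>\frac\gamma2 .
\]
For $u\ne0$, the inequality $\Re(1/u)>\gamma/2$ is equivalent to $|1-\gamma u|<1$. The last assertion holds because each block of $S$ has norm at most $\|S\|$.
\end{proof}

From now on we write $g=F(z)$, so that $\|g\|=\|\nabla f(z)\|$. A term $o(\|g\|^j)$ is bounded by $\varepsilon(z)\|g\|^j$ with $\varepsilon(z)\to0$ as $z\to0$, and similarly for $o(\|y\|^j)$. Since $F$ is $C^1$, we have $F(z')-F(z)=M(z'-z)+o(\|z'-z\|)$ as $z,z'\to0$. Applying this first to $z'=\hat z:=z-D_1g$ and then to $z'=w(z)$ yields
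\begin{equation}\label{eq:exp}
F(\hat z)=(I-MD_1)g+o(\|g\|),\qquad w(z)-z=-Rg+o(\|g\|),\qquad F(w(z))=Tg+o(\|g\|),
\end{equation}
where $T=I-MR$. The errors are small relative to $\|g\|$, which at a degenerate point can be much smaller than $\|z\|$. This allows us to test descent on the kernel only.

\begin{lemma}\label{lem:lyap}
Let $\rho(J_\perp)<1$. Suppose that a function $\phi$ satisfies
\[
\phi(w(z))-\phi(z)\le\omega(g)+o(\|g\|^2),
\]
where $\omega$ is a quadratic form that is negative definite on $K$. Then there is a symmetric matrix $P\succeq I$ with the following property. For every sufficiently large $t$, the function $V(z)=\phi(z)+t\,g^\top Pg$ satisfies, for some $c_2>0$,
\begin{equation}\label{eq:desc}
V(w(z))\le V(z)-c_2\|g\|^2\qquad\text{near }0.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ker}, $T$ is the identity on $K$ and preserves $K^\perp$. Since $TM=MJ$, its restriction to $K^\perp$ is similar to $J_\perp$. Hence the series
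\[
P=\Pi_0+\sum_{j\ge0}(T^j\Pi_1)^\top T^j\Pi_1
\]
converges, $P\succeq I$, and $T^\top PT=P-\Pi_1$. By \eqref{eq:exp}, for each fixed $t$,
\[
V(w(z))-V(z)\le\omega(g)-t\|\Pi_1g\|^2+o(\|g\|^2).
\]
As $\omega$ is negative definite on $K$, Young's inequality applied to its cross term shows that $\omega(g)-t\|\Pi_1g\|^2$ is negative definite on $\R^{n+m}$ for large $t$.
\end{proof}

We will take $\phi=f$. Adding a quadratic form in the gradient to the objective is the device behind the exact augmented Lagrangians of Di Pillo and Grippo \cite{dipillo}. The next lemma shows that it turns a one-sided saddle point into a local minimum, even though $f$ need not be concave in $y$ and no second-order sufficient condition is assumed.

\begin{lemma}\label{lem:lower}
If $K_y=\{0\}$, then there are $t_0,\mu>0$ such that
\[
f(z)+t_0\|g\|^2\ge\tfrac12f(x,0)+\mu\|y\|^2\qquad\text{near }0.
\]
\end{lemma}
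\begin{proof}
The function $\varphi(x)=f(x,0)$ is nonnegative near $0$. Fix $\ell>\|S\|$. For small $x$,
\[
0\le\varphi\big(x-\nabla\varphi(x)/\ell\big)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2\ell),
\]
which is Glaeser's inequality $\|\nabla\varphi\|^2\le2\ell\varphi$ \cite{glaeser}. Taylor expansion at $z$ with increment $(0,-y)$ gives
\begin{align}
Cy&=\nabla_xf(z)-\nabla\varphi(x)+o(\|y\|),\label{eq:t1}\\
f(z)&=\varphi(x)+\langle\nabla_yf(z),y\rangle+\tfrac12y^\top By+o(\|y\|^2).\label{eq:t2}
\end{align}
From \eqref{eq:t1} we get $\|Cy\|^2\le3\|g\|^2+6\ell\varphi(x)+o(\|y\|^2)$. We use this to bound half of the term $\varphi(x)$ in \eqref{eq:t2} from below:
\[
f(z)\ge\tfrac12\varphi(x)+\Big[\tfrac12y^\top By+\tfrac1{12\ell}\|Cy\|^2\Big]-\|g\|\|y\|-\tfrac1{4\ell}\|g\|^2+o(\|y\|^2).
\]
Because $K_y=\{0\}$, the bracket is at least $3\mu\|y\|^2$ for some $\mu>0$. Moreover $\|g\|\|y\|\le\mu\|y\|^2+\|g\|^2/(4\mu)$, and the remainder is at least $-\mu\|y\|^2$ near $0$. The claim follows with $t_0=1/(4\mu)+1/(4\ell)$.
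\end{proof}

We turn to the two-sided case. To leading order, the motion along $K$ is given by the quadratic map
\[
E_\psi:K\to K,\qquad E_\psi=(-h_{2x}\nabla_x\psi,\;h_{2y}\nabla_y\psi).
\]
A nonzero solution of $E_\psi(v)=v$ spans an outgoing ray. Kaplan and Yorke \cite{kaplan} showed that every homogeneous quadratic map has a nonzero fixed point or a nonzero root. That alternative does not suffice here, because each root of $q$ or $p$ gives a root of $E_\psi$, and such roots can persist under perturbation when $\dim K_x\ne\dim K_y$.

\begin{lemma}\label{lem:cubic}
Let $S$ be two-sided. Lebesgue almost every $\psi\in\mathcal W$ is regular. If $\psi$ is regular, then for all $h_{2x},h_{2y}>0$ there is $v\in K\setminus\{0\}$ with $E_\psi(v)=v$.
\end{lemma}
\begin{proof}
Fix $a=h_{2x}$ and $b=h_{2y}$. Put $\Psi_\psi(z)=z-E_\psi(z)$ and $\Omega=\{(x,y)\in K: x\ne0,\ y\ne0\}$.

\emph{Step 1: generic forms.} For $z\in\Omega$, the linear map $\psi\mapsto\nabla\psi(z)$ from $\mathcal W$ to $K$ is onto. Indeed, choose linear coordinates on $K_x$ and $K_y$ in which both components of $z$ are first basis vectors. The forms $x_1^2y_1$, $x_1y_1^2$, $x_ix_1y_1$ and $x_1y_1y_j$ with $i,j\ge2$ then have differentials $2dx_1+dy_1$, $dx_1+2dy_1$, $dx_i$ and $dy_j$ at $z$, and these span the dual space.

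By the parametric form of Sard's theorem, for almost every $\psi$ the value $0$ is regular for both $\nabla\psi$ and $\Psi_\psi$ on $\Omega$. Euler's identity $\nabla^2\psi(z)z=2\nabla\psi(z)$ shows that $\nabla\psi$ has no regular zero in $\Omega$, so (R1) holds for such $\psi$. Since $q\mapsto q(x)$ is onto for $x\ne0$, and likewise for $p$, the same theorem gives (R2) almost everywhere.

Outside $\Omega$ the only zero of $\Psi_\psi$ is the origin, because $\nabla_x\psi(x,0)=0$ and $\nabla_y\psi(0,y)=0$. The Jacobian at the origin is $I$. So, for almost every $\psi$, all real zeros of $\Psi_\psi$ have invertible Jacobian.

\emph{Step 2: parity.} Let $\nu$ be the generic number of complex zeros of $\Psi_\psi$ with invertible Jacobian, as in Proposition~\ref{prop:ms}. A proper complex algebraic set meets the real parameter space in a null set, and non-real zeros of a real system occur in conjugate pairs. Hence there is a set $\mathcal W_0\subset\mathcal W$ of full measure on which $\psi$ is regular, all real zeros of $\Psi_\psi$ have invertible Jacobian, and their number is congruent to $\nu$ modulo $2$.

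Choose $\psi\in\mathcal W_0$ so close to $y_1\|x\|^2+x_1\|y\|^2$ that $q$ and $p$ have no nonzero roots. Together with (R1), this shows that $E_\psi$ vanishes only at $0$, so $\|E_\psi(z)\|\ge c_3\|z\|^2$. Thus all zeros of $sz-E_\psi(z)$, $s\in[0,1]$, lie inside one large ball centred at $0$. On this ball $\Psi_\psi$ and $-E_\psi$ have the same Brouwer degree. The degree of $-E_\psi$ is even, since the preimages of a small nonzero regular value occur in pairs $\pm z$. Therefore $\nu$ is even. As the origin is always a zero, $\Psi_\psi$ has a nonzero real zero for \emph{every} $\psi\in\mathcal W_0$.

\emph{Step 3: all regular forms.} Let $\psi$ be regular and choose $\psi_j\in\mathcal W_0$ with $\psi_j\to\psi$. Normalising the zeros from Step~2 gives unit vectors $z_j=(x_j,y_j)$ and bounded numbers $\lambda_j>0$ with $E_{\psi_j}(z_j)=\lambda_jz_j$. Here the subscript $j$ indexes the sequence. Explicitly,
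\begin{equation}\label{eq:eig}
\lambda_jx_j=-a\big(Dq_j(x_j)^\top y_j+p_j(y_j)\big),\qquad
\lambda_jy_j=b\big(q_j(x_j)+Dp_j(y_j)^\top x_j\big).
\end{equation}
Pass to a subsequence with $z_j\to z=(x,y)$ and $\lambda_j\to\lambda$. If $\lambda>0$, take $v=z/\lambda$.

Suppose that $\lambda=0$. Then $\nabla\psi(z)=0$, and (R1) forces $y=0$ or $x=0$. The two cases are symmetric, so let $y=0$. Then $\|x\|=1$ and $q(x)=0$, and $Dq(x)^\top$ is injective by (R2). Since $y_j\to0$ and $p_j(y_j)=O(\|y_j\|^2)$, the first equation in \eqref{eq:eig} gives $\|y_j\|=O(\lambda_j)$. Now pair the two equations with $x_j/a$ and $2y_j/b$ and add them. By Euler's identity the terms containing $q_j$ cancel, leaving
\[
\lambda_j\Big(\frac{\|x_j\|^2}{a}+\frac{2\|y_j\|^2}{b}\Big)=3\langle x_j,p_j(y_j)\rangle=O(\lambda_j^2).
\]
This is impossible, because $0<\lambda_j\to0$ and $\|x_j\|\to1$.
\end{proof}

The last lemma passes from the ray to the full iteration. It is an elementary relative of the invariant curve theorems for parabolic fixed points \cite{hakim,baldoma}.

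\begin{lemma}\label{lem:escape}
Let $f$ be $C^4$ with kernel cubic $\psi$, let $\rho(J_\perp)<1$, and suppose that $E_\psi(v)=v$ for some $v\ne0$. Then $0$ is unstable.
\end{lemma}
\begin{proof}
We construct a backward orbit that tends to $0$ like $v/k$. Write $E=E_\psi$ and $z=\xi+\zeta$ with $\xi\in K$, $\zeta\in K^\perp$. We have $F(z)=Mz+\Sigma\nabla f_3(z)+O(\|z\|^3)$, $\Pi_0M=0$, and $\hat z=\xi+O(\|\zeta\|+\|z\|^2)$. Hence
\begin{equation}\label{eq:normal}
\Pi_0w(z)=\xi+E(\xi)+O(\|z\|\|\zeta\|+\|z\|^3),\qquad \Pi_1w(z)=J_\perp\zeta+O(\|z\|^2).
\end{equation}

Let $G=DE(v)-I$, and choose $\beta\in(0,\frac14)$ different from the real parts of all eigenvalues of $G$. Split $K=K_-\oplus K_+$ into the invariant subspaces on which these real parts are below and above $\beta$. Denote the restrictions of $G$ by $G_\pm$ and the components of $e\in K$ by $e^\pm$. The Lyapunov equations for $G_--\beta I$, $\beta I-G_+$ and $J_\perp$ provide inner product norms $|\cdot|$ on $K_-$, $K_+$, $K^\perp$ and a number $\delta>0$ such that, for large $k$,
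\[
|I+G_-/k|\le1+\frac{\beta-\delta}k,\qquad|(I+G_+/k)^{-1}|\le1-\frac{\beta+\delta}k,\qquad|J_\perp|\le1-\delta.
\]

Let $\mathcal X$ be the set of sequences $(e_k,\zeta_k)_{k\ge N}$ in $K\times K^\perp$ with $|e_k^\pm|\le k^{-\beta}$ and $|\zeta_k|\le k^{-3/2}$. It is convex, and compact in the product topology. For such a sequence put $z_k=(v+e_k)/k+\zeta_k$ and
\[
r_k=(k-1)\Pi_0w(z_k)-v-(I+G/k)e_k,\qquad s_k=\Pi_1w(z_k)-J_\perp\zeta_k.
\]
Since $E(v+e)=v+DE(v)e+E(e)$, the expansion \eqref{eq:normal} gives $r_k=O(k^{-1-2\beta})$ and $s_k=O(k^{-2})$, uniformly in the sequence and in large $N$.

Define a map $(e,\zeta)\mapsto(\tilde e,\tilde\zeta)$ on $\mathcal X$ by $\tilde e_N^+=0$ and, for $k>N$,
\[
\tilde e^-_{k-1}=(I+G_-/k)e_k^-+r_k^-,\qquad
\tilde e^+_k=(I+G_+/k)^{-1}(e^+_{k-1}-r_k^+),\qquad
\tilde\zeta_{k-1}=J_\perp\zeta_k+s_k.
\]
Each output coordinate depends continuously on finitely many input coordinates, so the map is continuous. Moreover,
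\begin{align*}
|\tilde e^-_{k-1}|&\le k^{-\beta}\big(1+(\beta-\delta)/k+o(1/k)\big),\\
|\tilde e^+_k|&\le k^{-\beta}\big(1-\delta/k+o(1/k)\big),\\
|\tilde\zeta_{k-1}|&\le k^{-3/2}\big(1-\delta+o(1)\big).
\end{align*}
As $(k-1)^{-\beta}\ge k^{-\beta}(1+\beta/k)$, the map sends $\mathcal X$ into itself when $N$ is large. By the Schauder--Tychonoff theorem it has a fixed point. At a fixed point, the definitions of $r_k$ and $s_k$ give $w(z_k)=z_{k-1}$ for all $k>N$. For large $N$ we have $z_N\ne0$. Thus $z_k\to0$, while the orbit of each $z_k$ passes through the same nonzero point $z_N$. This proves instability.
\end{proof}

\subsection{Stable and unstable saddle points of GEG}
We first treat one-sided and two-sided Hessians separately, and then combine the results into exact criteria.

\begin{theorem}\label{th:one}
Let $f$ be $C^2$, let $z^*$ be a saddle point with one-sided Hessian, and let $\rho(J_\perp)<1$. The last condition holds, in particular, under \eqref{eq:family} and \eqref{eq:block}.
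\begin{itemize}
\item[(i)] The point $z^*$ is asymptotically stable if and only if it is isolated.
\item[(ii)] If $z^*$ is strict, then it is stable.
\item[(iii)] If \eqref{eq:loj} holds, for example if $f$ is analytic, then $z^*$ is stable. Every orbit starting close enough to $z^*$ has finite length and converges to a critical point $z_\infty$ with $f(z_\infty)=f(z^*)$. The convergence is geometric if $\theta=\frac12$, and otherwise
\[
\|z_k-z_\infty\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Exchanging the players and replacing $f$ by $-f$ if necessary, we may assume that $K_y=\{0\}$. Taylor's formula at $z$ and \eqref{eq:exp} give
\[
f(w(z))-f(z)=\omega(g)+o(\|g\|^2),\qquad\omega(g)=-g^\top\Sigma Rg+\tfrac12g^\top R^\top SRg.
\]
For $u\in K=K_x\times\{0\}$ we have $Ru=h_{2x}u$, $\Sigma u=u$ and $Su=0$, so $\omega(u)=-h_{2x}\|u\|^2$. We apply Lemma~\ref{lem:lyap} with $\phi=f$ and a large $t\ge t_0+1$. The resulting continuous function $V$ vanishes at $0$ and satisfies \eqref{eq:desc}. By Lemma~\ref{lem:lower} it also satisfies
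\begin{equation}\label{eq:pos}
V(z)\ge\tfrac12f(x,0)+\mu\|y\|^2+\|g\|^2\qquad\text{near }0,
\end{equation}
where all three terms on the right are nonnegative.

(i) If $0$ is isolated, then $g\ne0$ on a punctured neighbourhood. There $V>0$ and $V\circ w<V$, which gives asymptotic stability. If $0$ is not isolated, then other equilibria accumulate at it, so it is not asymptotically stable.

(ii) If $0$ is strict, the first two terms of \eqref{eq:pos} make $V$ positive on a punctured neighbourhood, and \eqref{eq:desc} gives stability.

(iii) We apply the usual finite length argument \cite{ama,ab} to $V$. Since $1/\theta\le2$, inequality \eqref{eq:loj} gives $V^\theta\le c_4\|g\|$ near $0$. Choose a closed ball $U$ around $0$ on which this bound, \eqref{eq:desc}, \eqref{eq:pos}, $V\circ w\ge0$ and $\|w(z)-z\|\le c_5\|g\|$ all hold. For $z\in U$ with $g\ne0$ we have $V(z)>0$, and concavity of $s\mapsto s^{1-\theta}$ gives
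\[
V(z)^{1-\theta}-V(w(z))^{1-\theta}\ge(1-\theta)V(z)^{-\theta}c_2\|g\|^2\ge c_6\|w(z)-z\|.
\]
The outer inequality is trivial when $g=0$. So, if $z_0,\dots,z_k\in U$, then
\[
\sum_{j=0}^k\|z_{j+1}-z_j\|\le V(z_0)^{1-\theta}/c_6.
\]
The right side tends to $0$ as $z_0\to0$. By induction, orbits starting close enough to $0$ stay in $U$ and have length at most this bound. This proves stability and convergence.

The same estimate from time $k$ onwards gives $\|z_k-z_\infty\|\le V_k^{1-\theta}/c_6$, where $V_k=V(z_k)$. By \eqref{eq:desc}, $V_{k+1}\le V_k-c_7V_k^{2\theta}$. For $\theta=\frac12$ this is geometric decay. For $\theta>\frac12$, convexity gives $V_{k+1}^{1-2\theta}-V_k^{1-2\theta}\ge(2\theta-1)c_7$ as long as $V_{k+1}>0$, so $V_k=O(k^{-1/(2\theta-1)})$. The rates follow. Finally $V(z_\infty)=0$, so $F(z_\infty)=0$ by \eqref{eq:pos}, and hence $f(z_\infty)=0$.
\end{proof}

Part (iii) is a min-max counterpart of the result of Absil and Kurdyka \cite{ak} that local minima of analytic functions are stable under gradient flow. When both players are degenerate, the analogy fails.

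\begin{theorem}\label{th:two}
Let $f$ be $C^4$ and let $z^*$ be a saddle point with two-sided Hessian. Suppose that its kernel cubic is regular, as almost every element of $\mathcal W$ is. Then $z^*$ is unstable for all step-sizes with $\rho(J_\perp)\ne1$. In particular, if $\|S\|\le L$, it is unstable for all step-sizes \eqref{eq:family} in the region \eqref{eq:region}.
\end{theorem}
\begin{proof}
If $\rho(J_\perp)>1$, then $\rho(J)>1$. If $\rho(J_\perp)<1$, combine Lemmas~\ref{lem:cubic} and~\ref{lem:escape}. The last assertion follows from Lemma~\ref{lem:spec}.
\end{proof}

We can now say exactly when second-order information guarantees asymptotic stability of a saddle point.

\begin{theorem}\label{th:exact}
Fix a saddle matrix $S$ and four positive step-sizes. The following are equivalent.
\begin{itemize}
\item[(a)] For every $C^2$ function $f$, every isolated saddle point with Hessian $S$ is asymptotically stable.
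\item[(b)] The matrix $S$ is one-sided and $\rho(J_\perp)<1$.
\end{itemize}
Moreover, each two-sided $S$ is the Hessian of a quartic polynomial at an isolated strict saddle point that is unstable for all positive step-sizes.
\end{theorem}
\begin{proof}
Theorem~\ref{th:one}(i) shows that (b) implies (a).

Suppose that $\rho(J_\perp)\ge1$. Write $\Pi_0z=(\xi_x,\xi_y)$ and let $f(z)=\frac12z^\top Sz+\|\xi_x\|^4-\|\xi_y\|^4$. The origin is a saddle point and the only critical point. On the invariant subspace $K^\perp$ the map $w$ is the linear map $J_\perp$, so (a) fails.

Suppose that $S$ is two-sided. Choose orthonormal coordinates on $\R^n$ and $\R^m$ whose first basis vectors lie in $K_x$ and $K_y$, and let
\begin{equation}\label{eq:counter}
f(z)=\tfrac12z^\top Sz+x_1y_1(y_1-x_1)+\sum_ix_i^4-\sum_jy_j^4.
\end{equation}
The origin is a strict saddle point. The quadratic term does not involve $x_1$ or $y_1$. Hence this pair evolves independently, by \eqref{geg} applied to $\psi+x_1^4-y_1^4$ with $\psi=x_1y_1(y_1-x_1)$.

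The gradient $\nabla\psi=(y_1^2-2x_1y_1,\,2x_1y_1-x_1^2)$ vanishes only at $0$. So $\psi$ is regular, and by homogeneity the origin is an isolated critical point of the planar problem. In the remaining variables $z'$, the corresponding part $F'$ of $F$ satisfies $\langle F'(z'),z'\rangle\ge4\sum_i(z_i')^4$. Therefore the origin is an isolated critical point of $f$. The planar problem has zero Hessian, so its space $K^\perp$ is trivial. Theorem~\ref{th:two} shows that it is unstable for all step-sizes, and hence so is the full system.
\end{proof}

\begin{remark}
Both counterexamples can be made smooth with globally $L$-Lipschitz gradient, for any $L>\|S\|$. Multiply their non-quadratic terms by $\varepsilon\chi$, where $\chi$ is a smooth compactly supported function equal to $1$ near $0$ and $\varepsilon>0$ is small. The arguments near the origin are unchanged. In \cite[Rem.~3]{farzin}, the stability theorem is retained for strict saddle points when invertibility is dropped. Example \eqref{eq:counter} shows that strictness must there be understood as $A\succ0$ and $B\succ0$; strict saddle inequalities are not enough.
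\end{remark}

Taking the worst case over all Hessians of norm at most $L$ gives the sharp form of \cite[Thm.~4]{farzin}.

\begin{theorem}\label{th:region}
Fix $n,m\ge1$, $L>0$ and step-sizes \eqref{eq:family}. The following are equivalent.
\begin{itemize}
\item[(a)] The parameters satisfy $\eta L<\min\{1,\tau\}$ and $\gamma<2\tau/(\tau+\eta^2L^2)$.
\item[(b)] For every $C^2$ function, every isolated saddle point whose Hessian is one-sided and has norm at most $L$ is asymptotically stable.
\item[(c)] For every $C^3$ function with $L$-Lipschitz gradient, every saddle point with invertible Hessian is asymptotically stable.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:spec} and Theorem~\ref{th:one}(i) show that (a) implies (b). An invertible Hessian is one-sided and makes the critical point isolated, so (b) implies (c).

Suppose that (a) fails. If $\eta L\ge\tau$, take $f=\frac{\tau}{2\eta}\|x\|^2-\frac L2\|y\|^2$. Then $\hat x_k=0$ and $x_{k+1}=x_k$ for all $k$. If $\eta L\ge1$, take $f=\frac L2\|x\|^2-\frac1{2\eta}\|y\|^2$, for which $y_{k+1}=y_k$. In the remaining case $\gamma(1+t^2)\ge2$, where $t=\eta L/\sqrt\tau$. Take
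\[
f=Lx_1y_1+\frac L2\sum_{i\ge2}x_i^2-\frac L2\sum_{j\ge2}y_j^2.
\]
The map $w$ is linear and has the eigenvalues $1-\gamma t^2\pm\jmath\gamma t$, whose squared modulus is $1+\gamma t^2(\gamma(1+t^2)-2)\ge1$. In each case $\nabla f$ is $L$-Lipschitz, and the origin is a saddle point with invertible Hessian that is not asymptotically stable. So (c) fails.
\end{proof}

Some genericity assumption is needed in Theorem~\ref{th:two}, since locally convex-concave functions can have any saddle matrix as their Hessian. Lemma~\ref{lem:lyap} extends the classical distance argument for them \cite{korp} to the whole region \eqref{eq:region}.

\begin{proposition}
Let $f$ be $C^2$ and let $z^*$ be a saddle point with $\langle F(z),z-z^*\rangle\ge0$ near $z^*$, as is the case if $f$ is locally convex-concave. Under \eqref{eq:family} and \eqref{eq:block}, $z^*$ is stable, and it is asymptotically stable if it is isolated.
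\end{proposition}
\begin{proof}
Let $\phi(z)=z^\top D_2^{-1}z$ and $\hat g=F(\hat z)$. Since $z=\hat z+D_1g$ and $\langle\hat g,\hat z\rangle\ge0$ near $0$,
\[
\phi(w(z))-\phi(z)=-2\langle\hat g,z\rangle+\hat g^\top D_2\hat g\le-2\hat g^\top D_1g+\gamma\hat g^\top D_1\hat g.
\]
By \eqref{eq:exp}, the right side is a quadratic form in $g$ plus $o(\|g\|^2)$. On $K$ this form equals $-(2-\gamma)g^\top D_1g$, and $\gamma<2$. Lemmas~\ref{lem:spec} and~\ref{lem:lyap} give a continuous $V\ge\phi$ that vanishes at $0$ and satisfies \eqref{eq:desc}. Both claims follow from the Lyapunov test.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{The bilinear game}
For $f(x,y)=xy$ we have $A=B=0$, and \eqref{eq:block} reduces to $\gamma(1+\eta^2/\tau)<2$. This is the exact condition for this game; cf.\ \cite{zy}. The choice $(\eta,\tau,\gamma)=(0.9,2,1.2)$ is reported in \cite[Table~II]{farzin} as convergent but outside the theory there. It lies in \eqref{eq:region} for $L=1$, so it works for every isolated saddle point with a one-sided Hessian of norm at most $1$.

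\subsection{A degenerate nonconvex-nonconcave saddle point}
Consider
\[
f(x_1,x_2,y)=y(x_1-x_2^2)+x_2y^2+x_2^6.
\]
The origin is the only critical point, and it is a saddle point because $f(0,y)=0\le f(x,0)$. The Hessian is singular, with $K_x=\{0\}\times\R$ and $K_y=\{0\}$. On no neighbourhood of the origin is $f$ convex in $x$ or concave in $y$. Along $z=(t^2,t,t^3)$ we have
\[
\langle F(z),z\rangle=-t^5+O(t^6),\qquad\|F(z)\|^2=O(t^6).
\]
So the weak Minty inequality $\langle F(z),z\rangle\ge-r\|F(z)\|^2$ of \cite{diak} fails near $0$ for every $r$. Nevertheless, Theorem~\ref{th:one} gives asymptotic stability whenever $\gamma(1+\eta^2/\tau)<2$.

\subsection{Robust empirical risk minimisation}
The large scale example of \cite{farzin} has the form
\[
f(x,y)=\sum_{i=1}^my_i\,l_i(x)-\alpha\sum_{i=1}^m(y_i-1/m)^2,\qquad\alpha>0,
\]
where $l_i(x)$ is the loss of a network with weights $x$ on the $i$th sample. Redundant weights can make the Hessian singular and the critical points non-isolated. However, $B=2\alpha I$, so the Hessian at a saddle point is always one-sided. If the activation functions and losses are analytic, Theorem~\ref{th:one}(iii) therefore applies under \eqref{eq:block} at every saddle point, whatever the rank of the Hessian. This does not cover the nonsmooth LeakyReLU activation used in the experiment of \cite{farzin}.

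\section{Conclusions and Future Work}\label{sec:conc}
A Hessian forces asymptotic stability of an isolated saddle point under GEG exactly when its kernel belongs to at most one player and the linearised iteration has spectral radius below $1$ on the complement of the kernel. For the step-sizes \eqref{eq:family}, the resulting guarantee holds for all such Hessians of norm at most $L$ exactly on the region \eqref{eq:region}. When both players have a kernel, almost every admissible cubic term makes the saddle point unstable on this region. It remains open to classify two-sided saddle points whose kernel cubic is not regular, and to find a closed form of the worst-case region for four independent step-sizes.

\end{document}
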